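# Facet Conditions for Rotated Knapsack Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotated knapsack inequalities (RKIs) are cutting planes for the *fixed-charge* and *single-node flow* polytopes. Letchford and Souli showed that a fixed-charge RKI defines a facet if it comes from a facet of a full-dimensional knapsack polytope and a certain graph is connected. They asked for a necessary and sufficient condition. We give one for the fixed-charge polytope, and also for every full-dimensional single-node flow polytope. In the fixed-charge case, we show that neither of the two earlier hypotheses is necessary. Moreover, above a sharp threshold on the right-hand side, an RKI that comes from a knapsack facet defines a facet exactly when the graph has no isolated vertex. The fixed-charge condition can be tested in pseudo-polynomial time, but testing it is NP-hard, even for RKIs that come from knapsack facets.

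**Keywords:** polyhedral combinatorics; fixed-charge problems; knapsack polytope; mixed-integer linear programming

## 1 Introduction

Many cutting planes for mixed 0-1 programs are derived from the flow through a single node of a network. Let $N=\{1,\dots,n\}$. We write $v(S)$ for $\sum_{j\in S}v_j$ and $\chi^S$ for the incidence vector of a set $S$. The *fixed-charge* polytope [10] is the convex hull of the points $(x,y)\in\mathbb R^n\times\{0,1\}^n$ with

$$x(N)\le d,\qquad 0\le x_j\le u_jy_j\quad(j\in N).\tag{1}$$

For the *single-node flow* polytope [12], $N$ is partitioned into $N^+$ and $N^-$, and the constraints are

$$x(N^+)-x(N^-)\le d,\qquad \ell_jy_j\le x_j\le u_jy_j\quad(j\in N).\tag{2}$$

All data are integers, with $d>0$, $u_j>0$ and $\ell_j\ge0$.

Letchford and Souli [8] obtained valid inequalities for both polytopes by rotating a valid inequality for a knapsack polytope, which we call the *seed*. Their main theoretical result concerns the fixed-charge polytope. It states that the RKI defines a facet if the seed defines a facet and an associated graph $G$ is connected. They gave no facet condition for the single-node flow polytope, and they left open the problem of characterising the facet-defining RKIs.

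We solve that problem. For the fixed-charge polytope, our results are as follows.

- An RKI with an arbitrary seed defines a facet if and only if an explicit matrix, built from the components of $G$, has full column rank (Theorem 1). The seed need not define a facet, and $G$ can have any number of components.
- Let $U\le d$ be the largest capacity of an arc in the RKI. If $d\ge U(U-2)/2$ and the seed defines a facet of a full-dimensional knapsack polytope, then the RKI defines a facet if and only if $G$ has no isolated vertex (Theorem 2). The threshold is sharp for every even $U\ge6$. For facet-defining simple lifted cover seeds, we get a closed-form condition that needs no threshold (Proposition 2).
- The general condition can be tested in pseudo-polynomial time. Testing it is NP-hard, even when the seed is known to define a facet (Theorem 3).

For full-dimensional single-node flow polytopes, we determine the dimension of the face defined by any supporting inequality of RKI form (Theorem 4). When the lower bounds are zero and $d\ge\max\{U,U(U-2)/2\}$, this tells us exactly which facets of a continuous knapsack relaxation give facets of the flow polytope (Theorem 5).

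Section 2 recalls earlier work. Sections 3 and 4 treat the two polytopes in turn, and Section 5 lists what remains open.

## 2 Literature Review

### 2.1 Knapsack polytope

Consider a constraint $a^Ty\le b$ in binary variables. A set $C$ is a *minimal cover* if it is inclusion-wise minimal subject to $a(C)>b$. A *simple lifted cover inequality* is a valid inequality $\alpha^Ty\le|C|-1$ in which $\alpha$ is non-negative and integral and $\alpha_j=1$ for $j\in C$ [2, 13]. Cover and extended cover inequalities are of this type. Chen and Zhu [3] proved that recognising facets of knapsack polytopes is $D^p$-complete.

### 2.2 Fixed-charge polytope

Padberg *et al.* [10] introduced the flow cover inequalities, along with a method for turning knapsack inequalities into inequalities involving $x(N)$. The construction in [8] applies to any $F\subseteq N$ with $u(F)>d$. In uncomplemented variables, it starts from

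$$K=\operatorname{conv}\{y\in\{0,1\}^F: u^Ty\ge d\}.$$

A seed is an inequality $\alpha^Ty\ge\beta$ with $\alpha\in\mathbb Z_+^F$ and $\beta=\min\{\alpha(S):S\subseteq F,\ u(S)\ge d\}>0$. (Our $\beta$ is called $\beta^*$ in [8]. We do not require $\alpha(F)>\beta$.) The RKI is

$$x(F)\le d+\delta(\alpha^Ty-\beta),\qquad\text{where}\quad \delta=\min_{S\subseteq F:\ \alpha(S)<\beta}\frac{d-u(S)}{\beta-\alpha(S)}.\tag{3}$$

The graph $G$, which resembles one used by Chvátal [4], has vertex set $F$. Two vertices are adjacent if they lie in a common set $S\subseteq F$ with $\alpha(S)=\beta$ and $u(S)>d$.

We speak of a *facet seed* when $K$ is full-dimensional and the seed defines a facet of $K$. Proposition 1 of [8] states that, for a facet seed, (3) defines a facet whenever $G$ is connected. Full-dimensionality is tacit in [8], but it is needed. For $u=(2,2,6)$, $d=7$ and the seed $y_1+y_2\ge1$, the graph is connected, yet $y_3=1$ throughout the face defined by (3).

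### 2.3 Single-node flow polytope

Known families for this polytope include the generalised flow cover [12], lifted flow cover [5] and lifted flow pack [1] inequalities. Marchand and Wolsey [9] showed that flow cover inequalities can be derived from a knapsack set with one continuous variable, and they constructed facets for that set. Richard *et al.* [11] developed a lifting theory for bounded continuous variables.

## 3 Fixed-Charge Polytope

In this section, $P$ is the fixed-charge polytope, which is full-dimensional. Replacing each $u_j$ by $\min\{u_j,d\}$ does not change $P$, and for $|F|\ge2$ it does not change $K$, $\delta$ or $G$. We therefore assume that $u_j\le d$ for all $j$, which forces $|F|\ge2$.

### 3.1 General condition

Put $c=d-\delta\beta$. The validity of (3) means that

$$\min\{d,u(S)\}\le c+\delta\alpha(S)\qquad(S\subseteq F).\tag{4}$$

Taking $S=\emptyset$ gives $c\ge0$. Call $S$ *tight* if equality holds in (4). A tight set is *heavy* if $u(S)>d$, and *light* otherwise. The heavy sets are exactly the sets that define the edges of $G$, and each has at least two elements. A set attaining the minimum in (3) is tight and has $u(S)<d$. When we say that some sets span a space, we refer to their incidence vectors.

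Let $C_1,\dots,C_k$ be the components of $G$, and let $\eta_j=\beta u_j-d\alpha_j$. Define a matrix $M$ with $|F|+k$ columns and one row for each tight set $S$. This row is

$$\big(\chi^S,0,\dots,0\big)\ \text{ if $S$ is heavy},\qquad \big(\chi^S,\eta(S\cap C_1),\dots,\eta(S\cap C_k)\big)\ \text{ if $S$ is light}.$$

**Theorem 1.** *The RKI (3) defines a facet of $P$ if and only if the columns of $M$ are linearly independent.*

**Proof.** First observe that, if $j$ is an isolated vertex, then no heavy set contains $j$. The column of the component $\{j\}$ is then $\eta_j$ times the column of $j$, so the columns are dependent.

Suppose that $c=0$. Applying (4) to singletons gives $u_j\le\delta\alpha_j$ for $j\in F$. Hence the RKI is the sum of the $|F|\ge2$ valid inequalities $x_j\le\delta\alpha_jy_j$, and it does not define a facet. Also, $\alpha(S)=\beta$ implies $u(S)\le\delta\beta=d$. So every vertex is isolated, and the theorem holds.

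Now let $c>0$. As in [8], call a feasible point a *root* if it satisfies the RKI at equality. Thus a feasible point is a root exactly when $S=\{j\in F:y_j=1\}$ is tight and $x(F)=\min\{d,u(S)\}$. Since $c\ne0$, the RKI defines a facet if and only if no non-zero homogeneous equation $\pi^Tx+\rho^Ty=0$ holds at all roots. We determine these equations.

Take a tight set $S$ with $u(S)<d$, and the root with $y=\chi^S$. For $j\notin F$, we can set $y_j$ to 1 and then increase $x_j$ slightly, obtaining roots at both steps. So $\rho_j=\pi_j=0$ outside $F$.

If $S$ is heavy, there is a root with $y=\chi^S$ and $x_j=du_j/u(S)\in(0,u_j)$ for $j\in S$. A small amount of flow can be moved between any two arcs of $S$, so $\pi$ is constant on $S$. Hence $\pi$ takes a constant value $\lambda_i$ on each $C_i$.

Subject to these restrictions, the equation holds at all roots if and only if

$$\rho(S)+d\lambda_i=0\quad(S\subseteq C_i\text{ heavy}),\qquad \rho(S)+\sum_{i=1}^k\lambda_iu(S\cap C_i)=0\quad(S\text{ light}).$$

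Multiply these conditions by $\beta$, and put $\rho'_j=\beta\rho_j+d\lambda_i\alpha_j$ for $j\in C_i$. Since heavy sets have $\alpha(S)=\beta$, the conditions say precisely that $(\rho',\lambda)$ is in the kernel of $M$. The substitution is invertible, so the result follows. □

**Corollary 1.**

(a) *If $G$ has an isolated vertex, the RKI does not define a facet.*

(b) *If $G$ is connected, the RKI defines a facet if and only if the tight sets affinely span $\mathbb R^F$. They always do so for a facet seed.*

(c) *If the heavy sets span $\mathbb R^F$, the RKI defines a facet if and only if the vectors $\big(\eta(S\cap C_1),\dots,\eta(S\cap C_k)\big)$, for light $S$, span $\mathbb R^k$.*

**Proof.** Part (a) was shown above, and (c) follows from the block form of $M$.

For (b), there is a heavy set, so $c>0$. A light set has $u(S)=c+\delta\alpha(S)$, which gives $\eta(S)=c(\beta-\alpha(S))$. The last entry of every row, heavy or light, is therefore $c(\beta-\alpha(S))$. So $M$ has the same rank as the matrix with rows $(\chi^S,1)$. For a facet seed, the tight sets with $\alpha(S)=\beta$ affinely span a hyperplane, and a set attaining the minimum in (3) lies off it. □

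Part (b) contains the result of [8]. Part (c) applies to every facet seed when no subset of $F$ has capacity exactly $d$.

The theorem covers every facet-defining inequality $x(F)\le c+a^Ty$ with $|F|\ge2$ and $a\ne0$, because each of these is an RKI. Indeed, no $y_j$ is constant on such a facet, so $a\ge0$ and $a$ vanishes outside $F$. Some root has $x_j<u_jy_j$ for some $j\in F$, and hence $x(F)=d$. This shows that $u(F)>d$ and that $a^Ty\ge d-c$ supports $K$. Another root has $x(F)<d$, which shows that $d-c>0$ and that the rotation is maximal.

In the following example, both hypotheses of [8] fail.

**Example 1.** Let $F=N$, $d=11$ and $u=(4,4,4,6,6,9)$. Take $\alpha=(2,2,2,3,3,4)$, so that $\beta=6$ and $\delta=1$. The RKI is

$$x(N)\le5+2y_1+2y_2+2y_3+3y_4+3y_5+4y_6.$$

The sets with $\alpha(S)=6$ are $\{1,2,3\}$, $\{4,5\}$ and $\{i,6\}$ for $i\le3$, and all are heavy. There are only five, so the seed does not define a facet. The components of $G$ are $\{1,2,3,6\}$ and $\{4,5\}$, and $\eta=(2,2,2,3,3,10)$.

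Let $(\rho,\lambda)$ be in the kernel of $M$. The heavy rows give $\rho_1=\rho_2=\rho_3=\rho_6=0$ and $\rho_4+\rho_5=0$. The light set $\{6\}$ gives $\lambda_1=0$. The light sets $\{1,4\}$ and $\{1,5\}$ give $\rho_4=\rho_5=-3\lambda_2$, so these three values vanish too. The RKI therefore defines a facet. □

Even for facet seeds, $G$ can be very far from connected.

**Proposition 1.** *For every $k\ge2$, there is a facet-defining RKI with a facet seed for which $G$ has $k$ components.*

**Proof.** Take pairwise coprime integers $3\le m_1<\dots<m_k$. Put $\beta=m_1\cdots m_k$, $b_i=\beta/m_i$ and $d=2\beta-1$. The set $F=N$ consists of classes $C_1,\dots,C_k$. Class $C_i$ has $m_i+1$ *small* items, with $\alpha_j=b_i$ and $u_j=2b_i$.

Let $S_i$ be a set of small items that maximises $\alpha(S_i)$ subject to $\alpha(S_i)<b_i$. It uses only classes with index above $i$. Class $C_i$ also has one *large* item $j_i$, with

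$$\alpha_{j_i}=\beta-b_i,\qquad u_{j_i}=d-b_i-\alpha(S_i).$$

A set with $\alpha(S)<\beta$ contains at most one large item. By the choice of the $S_i$, it satisfies $u(S)-\alpha(S)\le\beta-1$, with equality for $L_i=S_i\cup\{j_i\}$. Hence $\alpha^Ty\ge\beta$ is valid for $K$, we have $\delta=1$, and each $L_i$ is light.

If $\alpha(S)=\beta$, then $\alpha(S\cap C_i)$ is divisible by both $b_i$ and $m_i$, and hence by $\beta$. So $S$ lies in one class $C_i$, and consists either of $m_i$ small items or of $j_i$ and one small item. All such sets are heavy, and together they span $\mathbb R^F$. As $\alpha(F)>\beta$, we have a facet seed, and the classes are the components of $G$.

Finally, $\eta_{j_i}=\beta(b_i-\alpha(S_i))-b_i>0$. The matrix $\big(\eta(L_i\cap C_l)\big)_{i,l}$ is thus triangular with non-zero diagonal, and Corollary 1(c) applies. □

### 3.2 Large right-hand sides

We next show that, once $\beta$ or $d$ is large enough, $G$ is connected as soon as it has no isolated vertex. The following lemma adapts a pigeonhole argument that is familiar from Lambert's bound on minimal solutions of a linear Diophantine equation [7].

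**Lemma 1.** *Let $S$ and $T$ be disjoint sets, each with at least two elements, and with integer weights $1\le v_j\le V$. Let $g$ be a positive integer. Suppose that*

(i) *no proper subset of either set weighs more than the other set;*

(ii) *$|v(S')-v(T')|\ge g$ for all $S'\subseteq S$ and $T'\subseteq T$, except possibly when $(S',T')$ is $(\emptyset,\emptyset)$ or $(S,T)$.*

*Then $\min\{v(S),v(T)\}\le V(V-g)/g$.*

**Proof.** By (ii), the largest weights in $S$ and $T$ are at least $g$ and differ by at least $g$. So we may assume that the largest weight $W$ in $T$ satisfies $g\le W\le V-g$.

Order both sets. For $0\le i<|S|$, let $S_i$ consist of the first $i$ elements of $S$. Let $T_i$ be the shortest initial segment of $T$ with $v(T_i)\ge v(S_i)$, which exists by (i). Put $r_i=v(T_i)-v(S_i)$, so that $r_0=0$.

For $i\ge1$, deleting the last element of $T_i$ leaves a set that weighs less than $S_i$, and by (ii) the difference is at least $g$. Hence $0\le r_i\le W-g$ for all $i$. For $i<l$, applying (ii) to $S_l\setminus S_i$ and $T_l\setminus T_i$ gives $|r_l-r_i|\ge g$. It follows that $g|S|\le W\le V-g$, and so $v(S)\le V(V-g)/g$. □

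**Theorem 2.** *Let $A=\max_{j\in F}\alpha_j$ and $U=\max_{j\in F}u_j$, and suppose that*

$$\beta>A(A-1)\qquad\text{or}\qquad d\ge U(U-2)/2.\tag{5}$$

*Then the RKI defines a facet of $P$ if and only if $G$ has no isolated vertex and the tight sets affinely span $\mathbb R^F$. For a facet seed, it defines a facet if and only if $G$ has no isolated vertex.*

**Proof.** Suppose that $G$ has no isolated vertex. By Corollary 1, it suffices to show that $G$ is connected. For $d\ge U(U-2)/2$, this is a special case of Lemma 2 in Section 4, whose proof relies only on Lemma 1. So let $\beta>A(A-1)$.

If some $\alpha_j=0$, then adding $j$ to a heavy set gives a heavy set, and $G$ is connected. Otherwise, suppose that $S$ and $T$ are heavy sets in different components. Both have $\alpha$-value $\beta$, so Lemma 1 with $v=\alpha$ and $g=1$ shows that (ii) fails. Hence there are non-empty proper subsets $S'\subset S$ and $T'\subset T$ with $\alpha(S')=\alpha(T')$.

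The sets $(S\setminus S')\cup T'$ and $(T\setminus T')\cup S'$ have $\alpha$-value $\beta$, and their capacities add up to more than $2d$. So one of them is heavy. It meets both components, which is a contradiction. □

**Example 2.** Both thresholds in (5) are sharp. For $A\ge3$, take $A$ items with $\alpha_j=A$ and $A+1$ items with $\alpha_j=A-1$. Put $u=2\alpha$, $\beta=A(A-1)$ and $d=2\beta-1$. Then $U=2A$ and $d=U(U-2)/2-1$.

The heavy sets consist of $A-1$ items of the first kind or $A$ items of the second. They span $\mathbb R^F$, so we have a facet seed, and $G$ has two components and no isolated vertex. Here $\delta=1$, and the light sets are those with $\alpha(S)=\beta-1$. Each contains $A-2$ items of the first kind and one of the second. They all give the same vector in Corollary 1(c), so the RKI does not define a facet. □

### 3.3 Lifted cover seeds

Put $\Lambda=u(F)-d$. In the variables $\bar y=1-y$, the constraint defining $K$ is $u^T\bar y\le\Lambda$. Let $C$ be a minimal cover for it, and let the seed be a simple lifted cover inequality $\alpha^T\bar y\le|C|-1$. Put $\mu=u(C)-\Lambda$, so that $u_j\ge\mu$ for $j\in C$.

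Following Balas [2], let $\mu_t$ be the sum of the $t$ largest capacities in $C$. If $K$ is full-dimensional, then every $\alpha_i$ is at most $|C|-1$, and we can define

$$C_0=\{j\in C:u_j=\mu\},\qquad J=\{i\in F\setminus C:u_i<\mu_{\alpha_i}\}.$$

**Proposition 2.** *Suppose that the simple lifted cover inequality is a facet seed. Then the RKI defines a facet of $P$ if and only if $C_0=\emptyset$, or $|J|\ge2$, or $|J|=1$ and $C_0\ne C$.*

**Proof.** The heavy sets are the complements of the sets $R\subseteq F$ with $\alpha(R)=|C|-1$ and $u(R)<\Lambda$. Put $D=F\setminus C$. If $D=\emptyset$, then $\mu=d$, and so $C_0=C$. The following sets are heavy:

1. $D\cup\{j\}$, for $j\in C\setminus C_0$;
2. $(D\setminus\{i\})\cup B\cup\{j\}$, for $i\in J$, $j\in C_0$ and $B\subseteq C\setminus\{j\}$ with $|B|=\alpha_i$ and $u(B)=\mu_{\alpha_i}$.

In the second type, $B$ is non-empty. It exists for every $i$ and $j$, because $j$ has the smallest capacity in $C$.

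If $C_0\ne C$, the sets of type 1 connect $F\setminus C_0$. If also $J\ne\emptyset$, the sets of type 2 join each $j\in C_0$ to an element of $C$ of largest capacity, which lies outside $C_0$. If $C_0=C$, the sets of type 2 connect $F\setminus\{i\}$ for each $i\in J$. Thus $G$ is connected in each of the stated cases, and Corollary 1(b) applies.

For the converse, let $R$ have $\alpha(R)=|C|-1$, be disjoint from $J$, and omit some $j\in C_0$. Put $t=\alpha(R\setminus C)$. Since $\mu_t$ is subadditive in $t$, we have $u(R\setminus C)\ge\mu_t$. Exactly $t$ elements of $C\setminus\{j\}$ are missing from $R$, so $u(R)\ge u(C\setminus\{j\})=\Lambda$. Hence $F\setminus R$ is not heavy.

If $J=\emptyset$ and $C_0\ne\emptyset$, this shows that every $j\in C_0$ is isolated. If $J=\{i\}$ and $C_0=C$, it shows that $i$ is isolated, since no $R$ with $\alpha(R)=|C|-1$ contains $C$. These are the only remaining cases, and Corollary 1(a) applies. □

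### 3.4 Complexity

The matrix $M$ can have exponentially many rows. The next result shows that they need not be listed. It also shows that, unless P = NP, no exact facet condition can be checked in polynomial time.

**Theorem 3.** *Consider the problem of deciding whether a given RKI defines a facet of $P$.*

(a) *It can be solved with $O(|F|^3d)$ arithmetic operations.*

(b) *For facet seeds satisfying (5), $O(|F|\min\{d,\beta\})$ operations suffice.*

(c) *It is NP-hard, even when the seed is a facet seed, $F=N$ and $\delta=1$.*

**Proof.** Let $F=\{1,\dots,m\}$.

(a) Form an acyclic digraph with a sink and with nodes $(j,v)$, for $0\le j\le m$ and $0\le v\le d+1$. Node $(j-1,v)$ has an arc of length 0 to $(j,v)$, and an arc of length $\alpha_j$ to $(j,\min\{v+u_j,d+1\})$. Node $(m,v)$ has an arc of length $\max\{0,d-v\}/\delta$ to the sink.

Paths from $(0,0)$ to the sink correspond to subsets of $F$. By (4), the shortest paths correspond to the tight sets, and those through $(m,d+1)$ correspond to the heavy sets. We can therefore extract two subgraphs, whose source–sink paths are the heavy sets and the light sets respectively, and in which every node and arc lies on such a path. One search in the first subgraph for each $j$ yields $G$.

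In either subgraph, fix a path $I_p$ from the source to each node $p$, and a path $O_p$ from $p$ to the sink. Regard paths as arc incidence vectors. Any source–sink path equals the sum of $I_p+e+O_q$ over its arcs $e=(p,q)$, minus the sum of $I_p+O_p$ over its inner nodes. So $O(md)$ explicit paths span all the others. Within each subgraph, the row of $M$ is a linear function of the path. Hence $O(md)$ explicit rows span the row space of $M$, and Gaussian elimination takes $O(m^3d)$ operations.

(b) Vertex $j$ is non-isolated if and only if some $S\ni j$ has $\alpha(S)\le\beta$ and $u(S)\ge d+1$. Compute the usual knapsack tables for all prefixes and all suffixes of $F$, indexed either by $\alpha$-values up to $\beta$ or by capacities up to $d+1$. One scan of the tables for $\{1,\dots,j-1\}$ and $\{j+1,\dots,m\}$ then settles the question for $j$. Now apply Theorem 2.

(c) We reduce from SUBSET SUM [6], with positive even numbers $s_1,\dots,s_r$ and a positive even target $t$. Adding $s_0=1$ does not change the answer. Let $H$ be the least power of two that exceeds all of these numbers. Let $V$ consist of $1,2,4,\dots,H$ and the partial sums of the binary expansions of $s_0,\dots,s_r,t$. Each $v\in V\setminus\{1\}$ can be written as $v'+v''$ with $v',v''\in V$, and we fix one such expression.

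We call $\alpha_j$ the *value* of item $j$. Create items $a_0,\dots,a_r,a_*$ with values $s_0,\dots,s_r,t$. For each $v\in V\cup\{0\}$, create two items $b_v,b'_v$ of value $H+v$. Consider the following pairs $(X,Y)$:

- $(\{b_0\},\{b_0'\})$, and $(\{b_0,b_v\},\{b_0,b'_v\})$ for $v\in V$;
- $(\{b_0,b_v\},\{b_{v'},b'_{v''}\})$ for $v\in V\setminus\{1\}$;
- $(\{b_0,b_0'\},\{b_H\})$;
- $(\{b_0,a\},\{b_{\alpha_a}\})$ for $a\in\{a_0,\dots,a_r,a_*\}$.

In each pair, $b_0\in X$ and $\alpha(X)=\alpha(Y)\le3H$. For each pair, create a *filler* item of value $4H-\alpha(X)\ge H$. Finally, create items $f$ and $g$ with values $4H-t$ and $4H-1$.

Let $F=N$ be the set of all $m$ items, and put $\beta=4H$ and $d=m\beta$. Set $u_g=d-1$, set $u_j=m\alpha_j$ for $j\in\{f,a_*\}$, and set $u_j=m\alpha_j+1$ for all other items. The construction takes polynomial time.

If $\alpha(S)<\beta$, then either $g\notin S$ or $S=\{g\}$. In both cases $u(S)\le m\alpha(S)+m-1$. So $d-u(S)\ge\beta-\alpha(S)$, with equality for $\{g\}$. Hence $\alpha^Ty\ge\beta$ is a seed and $\delta=1$. Every set of value $\beta$ is tight, and all of them except $\{f,a_*\}$ are heavy.

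To see that we have a facet seed, suppose that $\rho(S)=0$ for every set of value $\beta$. The fillers give $\rho(X)=\rho(Y)$ for each pair. With $\theta=\rho_{b_1}-\rho_{b_0}$, the first two kinds of pair give $\rho_{b_v}=\rho_{b'_v}=\rho_{b_0}+v\theta$, by induction on $v$. The third kind gives $\rho_{b_0}=H\theta$, and the set $\{b_H,b'_H\}$ then gives $\theta=0$. The fourth kind shows that $\rho$ vanishes on the items $a$, and it then vanishes on the fillers. The sets $\{f,a_*\}$ and $\{g,a_0\}$ give $\rho_f=\rho_g=0$. So the sets of value $\beta$ span $\mathbb R^F$. Since also $\alpha(F)>\beta$, the claim follows.

The heavy sets that contain fillers, together with $\{g,a_0\}$, connect every item other than $f$ to $b_0$. Since $t<H$, a heavy set containing $f$ consists of $f$ and a subset of $\{a_0,\dots,a_r\}$ of value $t$. Thus $G$ is connected if the SUBSET SUM instance is solvable, and otherwise $f$ is isolated. By Corollary 1, the RKI defines a facet exactly when the instance is solvable. □

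## 4 Single-Node Flow Polytope

Now let $P$ be the single-node flow polytope. We assume that it is full-dimensional, so that $r_j=u_j-\ell_j>0$ for all $j$. We consider any valid inequality

$$x(F\cap N^+)-x(F\cap N^-)\le c+a^Ty,\tag{6}$$

where $\emptyset\ne F\subseteq N$. The RKIs of [8, Section 4] have this form, with $F=U^+\cup L^-$ in the notation used there.

Following Marchand and Wolsey [9], we replace each flow by its distance $s_j$ from one of its bounds:

| $j$ belongs to | $s_j$ | $h_j$ |
|---|---|---|
| $N^+\cap F$ | $u_jy_j-x_j$ | $u_j$ |
| $N^-\cap F$ | $x_j-\ell_jy_j$ | $-\ell_j$ |
| $N^+\setminus F$ | $x_j-\ell_jy_j$ | $\ell_j$ |
| $N^-\setminus F$ | $u_jy_j-x_j$ | $-u_j$ |

This change of variables is invertible, and it turns (2) into

$$h^Ty-d\le s(F)-s(N\setminus F),\qquad0\le s_j\le r_jy_j\quad(j\in N).$$

Inequality (6) becomes $w^Ty-c\le s(F)$, where $w_j=h_j-a_j$ for $j\in F$ and $w_j=-a_j$ otherwise.

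For $S\subseteq N$, put $e(S)=h(S)-d$. There is a feasible point with $y=\chi^S$ if and only if $e(S)\le r(S\cap F)$. In that case we call $S$ *feasible*, and the least possible value of $s(F)$ is $e(S)^+=\max\{0,e(S)\}$. A feasible set is *tight* if $w(S)-c=e(S)^+$. A tight set is *heavy* if $0<e(S)<r(S\cap F)$.

Let $G$ be the graph on $F$ that joins two vertices when they lie in a common heavy set. For a fixed-charge RKI, this is the graph of Section 3. Let $C_1,\dots,C_k$ be its components. For a tight set $S$, define $\sigma(S)\in\mathbb R^k$ by

$$\sigma_i(S)=e(S)\,\frac{r(S\cap C_i)}{r(S\cap F)}\quad\text{if }e(S)>0,\qquad\sigma(S)=0\quad\text{otherwise}.$$

Let $\mathcal A\subseteq\mathbb R^{n+k}$ be the affine hull of the points $(\chi^S,\sigma(S))$ for tight $S$. Let $Z$ be the set of arcs outside $F$ that lie in no tight set with $e(S)<0$.

**Theorem 4.** *Let $P$ be full-dimensional, and let (6) be valid and supporting. The face that it defines has dimension*

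$$n-k-|Z|+\dim\mathcal A.$$

*This face is a facet if and only if $Z=\emptyset$ and $\mathcal A$ is a hyperplane.*

**Proof.** For a tight set $S$, let $R(S)$ be the set of vectors $s$ for which $(\chi^S,s)$ is a root. The face is the convex hull of the sets $\{\chi^S\}\times R(S)$. There are three cases.

- If $e(S)<0$, then $s$ vanishes outside $S\setminus F$. On $S\setminus F$ it is restricted only by its bounds and by $s(S\setminus F)\le-e(S)$. So the direction space of $R(S)$ is spanned by the unit vectors indexed by $S\setminus F$.
- If $S$ is heavy, then $s$ vanishes outside $S\cap F$ and $s(S\cap F)=e(S)$. The point with $s_j=e(S)r_j/r(S\cap F)$ on $S\cap F$ lies strictly between the bounds there. So the direction space consists of the vectors supported on $S\cap F$ whose entries sum to zero.
- If $e(S)=0$ or $e(S)=r(S\cap F)$, then $R(S)$ is a single point.

The sum of these direction spaces is

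$$W=\{s:\ s(C_i)=0\ (i=1,\dots,k),\ \ s_j=0\ (j\in Z)\},$$

which has dimension $n-k-|Z|$. Consider the linear map

$$(y,s)\mapsto\big(y,s(C_1),\dots,s(C_k),(s_j)_{j\in Z}\big).$$

Its kernel is $\{0\}\times W$, which lies in the direction space of the face. It sends $\{\chi^S\}\times R(S)$ to the single point $(\chi^S,\sigma(S),0)$. This proves the formula.

Finally, $\mathcal A$ is contained in the hyperplane

$$w^Ty-c=\sigma_1+\dots+\sigma_k.\tag{7}$$

So the dimension equals $2n-1$ exactly when $Z=\emptyset$ and $\mathcal A$ is this hyperplane. □

**Example 3.** We apply the theorem to Example 2 of [8]. There, $N^+=\{1,2,3\}$, $N^-=\{4,5,6,7\}$, $d=4$, $u=(4,3,3,2,2,2,2)$ and all $\ell_j=1$. The inequality is

$$x_2+x_3-x_4\le1+2y_2+2y_3-y_4+y_5+y_6+y_7.$$

We have $h=(1,3,3,-1,-2,-2,-2)$, $w=(0,1,1,0,-1,-1,-1)$ and $c=1$. The set $F=\{2,3,4\}$ is itself heavy, so $k=1$. The sets $\{2\}$, $\{3\}$, $\{2,4\}$, $\{1,2,4\}$ and $F\cup\{j\}$ for $j\ge5$ are tight with $e(S)<0$, so $Z=\emptyset$. Together with $F$, they give eight affinely independent points. Hence the inequality defines a facet. □

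When the lower bounds vanish, $P$ is always full-dimensional, and the capacity threshold of Theorem 2 carries over. Let $U=\max_{j\in F}u_j$, and consider the assumption

$$\ell=0,\quad\text{and either}\quad F\cap N^-\ne\emptyset\quad\text{or}\quad d\ge\max\{U,\ U(U-2)/2\}.\tag{8}$$

**Lemma 2.** *If (8) holds and every $j\in F$ lies in a heavy set, then $G$ is connected.*

**Proof.** Since $\ell=0$, we have $e(S)-r(S\cap F)=-d-u(S\cap N^-)<0$. So every set is feasible, and every tight set with $e(S)>0$ is heavy. The function $\psi(S)=e(S)^+-w(S)+c$ is non-negative, and its zeros are the tight sets.

Suppose that $j\in F\cap N^-$, so that $h_j=0$. Removing $j$ from a tight set that contains it shows that $w_j\ge0$. For any heavy set $T\not\ni j$, we then have $0\le\psi(T\cup\{j\})=-w_j\le0$, so $T\cup\{j\}$ is heavy. Hence $j$ is adjacent to every other vertex.

Now let $F\subseteq N^+$, and suppose that heavy sets $S$ and $T$ meet $F$ in different components. Since $h_j\le0$ outside $F$, both $S\cap F$ and $T\cap F$ have capacity above $d$. Choose minimal subsets $S_0\subseteq S\cap F$ and $T_0\subseteq T\cap F$ with capacity above $d$. They are disjoint, each has at least two elements, and they satisfy condition (i) of Lemma 1 with $v=u$.

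As $d\ge U(U-2)/2$, condition (ii) must fail for $g=2$. So there are $S'\subseteq S_0$ and $T'\subseteq T_0$, with $(S',T')$ different from $(\emptyset,\emptyset)$ and $(S_0,T_0)$, whose capacities differ by at most one. By symmetry, let $u(S')\ge u(T')$. Then $S'\ne\emptyset$. Also $T'\ne T_0$, since otherwise the minimality of $S_0$ would give $S'=S_0$.

Put $S^*=(S\setminus S')\cup T'$ and $T^*=(T\setminus T')\cup S'$. Then $e(S^*)\ge e(S)-1\ge0$ and $e(T^*)\ge e(T)>0$. On sets with $e\ge0$, the function $\psi$ is affine in the incidence vector. Therefore

$$\psi(S^*)+\psi(T^*)=\psi(S)+\psi(T)=0.$$

So $T^*$ is heavy. It meets both components, which is a contradiction. □

**Theorem 5.** *Suppose that (8) holds and $|F|\ge2$. A valid inequality (6) defines a facet of $P$ if and only if*

(i) *every arc in $F$ lies in a tight set with $h(S)>d$;*

(ii) *every arc outside $F$ lies in a tight set with $h(S)<d$;*

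(iii) *$w^Ty-c\le z$ defines a facet of $\operatorname{conv}\{(y,z)\in\{0,1\}^N\times\mathbb R_+:h^Ty\le d+z\}$.*

**Proof.** Condition (ii) says that $Z=\emptyset$. The face in (iii) is the convex hull of the points $(\chi^S,w(S)-c)$ for tight $S$. So (iii) says that the tight sets affinely span $\mathbb R^N$.

Suppose that (6) defines a facet. By Theorem 4, (ii) holds and $\mathcal A$ is the hyperplane (7). This hyperplane projects onto $\mathbb R^N$, which gives (iii). If (i) failed for an arc $j$, then $\{j\}$ would be a component whose coordinate of $\sigma$ is always zero. As $|F|\ge2$, we would have $k\ge2$, so this equation would be independent of (7), a contradiction.

Conversely, (i) and Lemma 2 give $k=1$. Then (iii) gives $\dim\mathcal A=n$, and Theorem 4 applies. □

Example 2 satisfies (i)–(iii) but does not give a facet. So the threshold in (8) cannot be lowered for any even $U\ge6$.

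## 5 Concluding Remarks

We have characterised the facet-defining RKIs for the fixed-charge polytope and for full-dimensional single-node flow polytopes, which answers the first question raised in [8]. In the fixed-charge case, with a facet seed and a large enough right-hand side, it is enough to check that $G$ has no isolated vertex. The order of work for this check is the same as that needed in [8] to compute $\delta$.

We have not addressed the second question in [8], on separation. Two further problems remain. When some lower bounds are positive, we have only the rank condition of Theorem 4, because the exchange in Lemma 2 may destroy feasibility. It would also be useful to have explicit formulas that strengthen an RKI to a facet when $G$ has isolated vertices.

## References

[1] A. Atamtürk (2001) Flow pack facets of the single node fixed-charge flow polytope. *Oper. Res. Lett.*, 29, 107–114.

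[2] E. Balas (1975) Facets of the knapsack polytope. *Math. Program.*, 8, 146–164.

[3] R. Chen & H. Zhu (2022) The complexity of recognizing facets for the knapsack polytope. arXiv:2211.03311.

[4] V. Chvátal (1975) On certain polytopes associated with graphs. *J. Combin. Th. B*, 18, 138–154.

[5] Z. Gu, G.L. Nemhauser & M.W.P. Savelsbergh (1999) Lifted flow cover inequalities for mixed 0-1 integer programs. *Math. Program.*, 85, 439–467.

[6] R.M. Karp (1972) Reducibility among combinatorial problems. In R.E. Miller & J.W. Thatcher (eds.) *Complexity of Computer Computations*, pp. 85–103. New York: Plenum.

[7] J.-L. Lambert (1987) Une borne pour les générateurs des solutions entières positives d'une équation diophantienne linéaire. *C. R. Acad. Sci. Paris Sér. I*, 305, 39–40.

[8] A.N. Letchford & G. Souli (2019) New valid inequalities for the fixed-charge and single-node flow polytopes. *Oper. Res. Lett.*, 47, 353–357.

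[9] H. Marchand & L.A. Wolsey (1999) The 0-1 knapsack problem with a single continuous variable. *Math. Program.*, 85, 15–33.

[10] M.W. Padberg, T.J. Van Roy & L.A. Wolsey (1985) Valid linear inequalities for fixed charge problems. *Oper. Res.*, 33, 842–861.

[11] J.-P.P. Richard, I.R. de Farias & G.L. Nemhauser (2003) Lifted inequalities for 0-1 mixed integer programming: basic theory and algorithms. *Math. Program.*, 98, 89–113.

[12] T.J. Van Roy & L.A. Wolsey (1986) Valid inequalities for mixed 0-1 programs. *Disc. Appl. Math.*, 14, 199–213.

[13] L.A. Wolsey (1975) Faces for a linear inequality in 0–1 variables. *Math. Program.*, 8, 165–178.
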